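# Which Weight Sharing Breaks Infinite Width? Signal Propagation under Arbitrary Sharing Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear networks of width $n$ whose layers reuse complex Gaussian matrices in an arbitrary order. The infinite-width prediction for the signal is known to last until depth $\sqrt n$ when all layers share one matrix, and until depth $n$ when all layers are independent. We determine its range of validity for every sharing pattern, up to polylogarithmic factors. Writing the pattern as a word $w$, we show that the required width is $R(w)+\sqrt{N(w)}$. Here $R$ measures how heavily a single factor of $w$ repeats, and $N$ counts the block exchanges that preserve $w$. In particular, two matrices applied in Thue–Morse order follow the prediction up to depth $n^{1-o(1)}$, while the same two matrices applied alternately fail at depth of order $\sqrt n$. When $N$ dominates, the mean signal energy has the universal profile $\exp(N/n^2)$. When $R$ dominates, the mean can diverge although every fixed-order correction in $1/n$ vanishes.

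## 1 Introduction

Initialization schemes for deep networks are usually calibrated at infinite width. For a linear network of fixed depth, this limit does not depend on which layers share their weights: every product of $k$ Gaussian matrices, with or without repetitions, has the same limiting singular value distribution [4].

At finite width, sharing matters. With independent layers, the prediction for the size of the signal holds up to depth of order $n$ [6]. Seleznova [13] showed that with one shared matrix it already fails at depth of order $\sqrt n$, and computed the mean signal energy exactly.

Many architectures lie between these cases. A network may keep a few matrices and cycle through them, or use each for a block of consecutive layers [15]. The gap between $\sqrt n$ and $n$ might be caused by the number of distinct matrices, by how often each is used, or by their order. We therefore ask:

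> *Given the order in which weights are reused, how wide must a network be for the infinite-width prediction to hold?*

Comparison with the recurrent case only guarantees the prediction for depth $o(\sqrt n)$. We answer the question for all orders and depths, up to polylogarithmic factors. The order turns out to be decisive: two matrices suffice to realize every depth exponent between $1/2$ and $1$.

### 1.1 Problem Setting

A *schedule* is a word $w=w_1\cdots w_k$ over any alphabet. Each letter $a$ has its own $n\times n$ matrix $\mathbf W_a$, and all entries of all matrices are independent $\mathcal N_{\mathbb C}(0,1/n)$ variables. For a fixed input with $\|\mathbf h^{(0)}\|^2=n$, set
$$\mathbf h^{(t)}=\mathbf W_{w_t}\mathbf h^{(t-1)},\qquad \mathcal E=\tfrac1n\|\mathbf h^{(k)}\|^2 .$$
Infinite-width theory predicts $\mathcal E=1$. We study
$$Q_n(w)=\mathbb E\,\mathcal E,\qquad V_n(w)=\mathbb E(\mathcal E-1)^2 .$$
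For $w=a^k$, the first quantity is the signal energy $Q_{n,k}$ of [13].

Two statistics of the schedule will govern these quantities. The **repetition mass** is
$$R=R(w)=\max_v\ |v|\operatorname{occ}(v),$$
where $\operatorname{occ}(v)$ counts the occurrences of $v$ as a factor (a contiguous subword) of $w$, with overlaps allowed. Taking $v=w$ shows that $R\ge k$.

An **exchange** is a factorization $w=X\,AMB\,Z$ in which $A$ and $B$ are nonempty and $AMB=BMA$. Its *span* is the interval of positions occupied by $AMB$. Let $N=N(w)$ be the number of exchanges. For example, $N(abab)=3$ and $N(a^k)=\binom{k+2}{4}$. Throughout,
$$\nu=\nu(w)=R+\sqrt N,\qquad L=1+\log k .$$
Note that $k\le\nu\le 2k^2$.

### 1.2 Contributions

- **The critical width of every schedule.** The error $V_n(w)$ vanishes when $\nu L^4\ll n$ and diverges when $\nu\gg n\log n$. No assumption is made on the word or its alphabet.
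- **Two mechanisms of failure.** Exchanges produce the profile $\exp(N/n^2)$. Heavy repetition can produce a divergence that no fixed order of the $1/n$ expansion detects.
- **Nearly feedforward depth with two matrices.** The Thue–Morse schedule follows the prediction up to depth $n^{1-o(1)}$. For schedules generated by an irrational rotation, we express the depth exponent through the irrationality exponent of the angle.

| Schedule | Matrices | Critical width $\nu$ | Critical depth |
|---|---|---|---|
| Recurrent, $1^k$ | $1$ | $k^2$ | $\sqrt n$ |
| Cyclic, $(12\cdots d)^{k/d}$ | $d$ | $k^2/d$ | $\sqrt{dn}$ |
| Blocked, $1^{k/d}\cdots d^{k/d}$ | $d$ | $k+k^2/d^{3/2}$ | $\min(n,\,d^{3/4}\sqrt n)$ |
| Thue–Morse | $2$ | $k$ | $n$ |
| Feedforward | $k$ | $k$ | $n$ |

*Table 1: Scaling laws up to polylogarithmic factors, with $k\ge 2d$. The first and last rows are the known cases.*

**Outline.** Section 2 gives the finite-width theorem, Section 3 its scaling regimes, and Section 4 a discussion. Appendix A reviews related work. Appendices B and C contain the proofs.

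## 2 Signal Propagation under Arbitrary Weight Sharing

**Theorem 2.1 (Signal propagation for every schedule).** *There is an absolute constant $C$ such that the following hold for every schedule $w$ and every width $n$.*

*(a) If $n\ge CRL^2$, then*
$$\Bigl|Q_n(w)-e^{N/n^2}\Bigr|\le C\Bigl(\frac{RL^2}{n}\Bigr)^2e^{CN/n^2}.$$

*(b) If $n\ge C\nu L^2$, then $V_n(w)\le C\nu L^4/n$.*

*(c) For all $n$,*
$$Q_n(w)\ge1+\frac N{n^2},\qquad Q_n(w)\ge n^{-4}\exp\Bigl(\frac{R-2k}{8(n+k)}\Bigr),\qquad \mathbb E\,\mathcal E^2\ge\Bigl(1+\frac1n\Bigr)^k .$$

The proof is in Appendix B.

**Remark 1 (Sequential inputs).** Suppose a whitened input, independent of the weights, is added at every step. Products of different lengths are uncorrelated, because multiplying all matrices by a common phase preserves their law. The mean energy is therefore $\sum_{s=0}^kQ_n(w_{s+1}\cdots w_k)$. Since $R$ and $N$ do not increase on passing to a factor, this sum is asymptotic to $k+1$ whenever $RL^2+\sqrt N=o(n)$.

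**Remark 2 (Gradients).** Backpropagation applies the adjoint matrices in reverse order. Reversing $w$ preserves $R$ and $N$, so the theorem also holds for the backpropagated signal.

### 2.1 Proof Idea

Wick's formula gives
$$Q_n(w)=\sum_{g\ge0}N_g\,n^{-2g},\tag{1}$$
where $N_g$ counts certain permutations of the positions that preserve all letters, with $N_0=1$ and $N_1=N$. For one matrix every permutation is allowed, and the sum has a closed form. For a general word we need to bound $N_g$ uniformly in $g$.

We view a permutation as a walk that spells $w$ by reading the positions in a different order. The walk makes exactly $2g$ *jumps*, each of which detaches a loop of unread positions or rejoins one. Choosing the time and target of a jump freely gives $k^2$ options, which accounts for the recurrent scale $k^2\asymp n$.

The letters restrict these options. If a jump is followed by $\ell$ uninterrupted steps, its target must begin a copy of a prescribed factor of length $\ell$, and $w$ has at most $R/\ell$ such copies. Earlier jumps create further copies, but their total effect is only logarithmic. The exceptions come from loops that spell a cube or a higher power. We charge the two jumps of such a loop to a single exchange of $w$.

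## 3 Depth–Width Scaling Regimes

In this section $n\to\infty$, and the schedule may depend on $n$. Proofs are in Appendix C.

### 3.1 Subcritical, Critical and Supercritical Regimes

**Corollary 3.1.**

1. *If $\nu L^4=o(n)$, then $V_n(w)\to0$.*
2. *If $RL^2=o(n)$ and $N/n^2\to c\in[0,\infty)$, then $Q_n(w)\to e^c$.*
3. *If $\nu/(n\log n)\to\infty$, then $V_n(w)\to\infty$. If also $k=O(n)$, then $Q_n(w)\to\infty$.*

**Comparison with the recurrent profile.** For $w=a^k$, both $R$ and $\sqrt N$ have order $k^2$. The recurrent network thus lies where the two mechanisms meet, and its hyperbolic sine profile [13] differs from the exponential in part 2.

### 3.2 Aperiodic Schedules

The *exponent* of a word is its length divided by its least period.

**Corollary 3.2.** *If all factors of $w$ have exponent at most $E$, then $R\le kE$ and $\nu\le3kE\sqrt L$. In particular, for prefixes of the Thue–Morse word $abbabaab\cdots$, we have $Q_n\to1$ when $k=o(n/\log^2n)$, and $V_n\to0$ when $k=o(n/\log^{9/2}n)$.*

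By Theorem 2.1(c), no schedule has $V_n\to0$ unless $k=o(n)$. So this two-matrix schedule is optimal up to logarithms, although it uses each matrix in about half of all layers.

**Corollary 3.3.** *Let $\alpha\in(0,1)$ be irrational, with continued fraction denominators $q_j$. Put*
$$\beta=\limsup_j\frac{\log q_{j+1}}{\log q_j}\in[1,\infty],\qquad \theta_*=\frac1{2-1/\beta}.$$
*Take $w_t=\lfloor(t+1)\alpha\rfloor-\lfloor t\alpha\rfloor$ and $k=\lfloor n^\theta\rfloor$. Then $V_n\to0$ if $0<\theta<\theta_*$, and $\limsup V_n=\infty$ if $\theta>\theta_*$.*

The number $\beta+1$ is the irrationality exponent of $\alpha$. Every value $\theta_*\in[1/2,1]$ occurs.

### 3.3 Failure Beyond All Orders

Finite-width effects are often estimated from the first terms of an expansion in $1/n$ [12]. With shared weights, this can overestimate the critical depth by a power of $n$.

**Proposition 3.4.** *Let $w=a^\ell b_1a^\ell b_2\cdots a^\ell b_\ell$, where $a,b_1,\dots,b_\ell$ are distinct, and let $n=\lceil\ell^{11/4}\rceil$. Then $N_g/n^{2g}\to0$ for every fixed $g\ge1$. Nevertheless, $Q_n(w)\ge\exp(cn^{1/11})$ for some $c>0$ and all large $n$.*

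## 4 Discussion

The $\sqrt n$ depth scale of a linear recurrence comes from the periodicity of its schedule, and frequent reuse alone does not cause it. Among schedules with the same $d$ matrices in the same proportions, the order can change the critical depth polynomially. For example, blocks outlast cycles when $d$ is large, because cycling makes the entire network periodic.

### 4.1 Limitations and Future Work

The thresholds in Corollary 3.1 differ by a polylogarithmic factor, and we do not claim that the powers of $L$ are optimal. The divergence statements concern moments and may be driven by rare weights; we do not determine the threshold for convergence in probability. The upper bounds are proved for linear networks with complex Gaussian weights at initialization. We have not run numerical experiments.

## Appendix A. Related Work

**One shared matrix.** Bar et al. [2] bounded the signal energy from below using eigenvalues. Seleznova [13] obtained its exact mean, and Lemma B.1 adapts the permutation expansion of that paper. The same hyperbolic sine scaling of Gaussian trace moments appears in gauge theory [9].

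Seleznova and Dörnemann [14] determine the scaling of each fixed moment of $n^{-1}\|\mathbf W^\ell\|_F^2$. The $p$-th moment equals $Q_n$ for $p$ copies of $a^\ell$ separated by distinct new letters. Their fluctuation threshold $p\ell^2\approx n\log n$ lies at the scale $R\asymp n\log n$. Proposition 3.4 concerns this family with growing $p$.

**General words.** Dubach and Peled [4] give the genus expansion and limit theorems for arbitrary words of fixed length. Liu and Zou [10] prove edge universality for $o(n)$ independent real factors, with extensions to word products of slowly growing length. We know of no earlier estimate that locates the critical width of a general word.

**Combinatorial tools.** The procedure in Section B.3 is the standard ordered factorization into transpositions, as in [7]. The link between cycle counts and block interchanges is due to Christie [3]. The logarithmic bound on cube prefixes in Section B.4 is familiar from string matching [5]. The main new ingredient is the encoding in Section B.4.

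## Appendix B. Proof of Theorem 2.1

### B.1 Wick expansion

Add a position $0$ carrying a new letter, and let $\tau=(0\,1\,\cdots\,k)$. Let $\mathfrak S(w)$ be the group of permutations $\sigma$ of $\{0,\dots,k\}$ with $w_{\sigma(t)}=w_t$ for all $t$. All of them fix $0$.

Write $\operatorname{dist}(\pi,\pi')$ for the least number of transpositions with product $\pi'\pi^{-1}$. This metric is invariant under left and right multiplication. It equals the number of points minus the number of cycles of $\pi'\pi^{-1}$. The *defect* of $\sigma$ is $r(\sigma)=\operatorname{dist}(\tau,\sigma\tau\sigma^{-1})$.

**Lemma B.1.** $Q_n(w)=\sum_{\sigma\in\mathfrak S(w)}n^{-r(\sigma)}$.

*Proof.* By invariance under simultaneous unitary conjugation and under transposition, $Q_n(w)=n^{-1}\mathbb E\|\mathbf W_{w_1}\cdots\mathbf W_{w_k}\|_F^2$. Expand this over index paths $i_0,\dots,i_k$ and $j_0,\dots,j_k$ with common endpoints.

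The nonzero Wick pairings are indexed by $\sigma\in\mathfrak S(w)$. Together with the endpoint conditions, $\sigma$ imposes $i_t=j_{\sigma(t)}$ and $i_{t-1}=j_{\sigma(t)-1}$ for all $t$ modulo $k+1$. Thus $j$ determines $i$, and $j$ must be constant on the cycles of $\tau^{-1}\sigma\tau\sigma^{-1}$. There are $n^{k+1-r(\sigma)}$ solutions, each of weight $n^{-k-1}$. ∎

### B.2 Exchanges and periods

A word is *primitive* if it is not a power of a shorter word. We use two classical facts [11]. Commuting words are powers of a common primitive word. By the Fine–Wilf theorem, a word with periods $p,p'$ and length at least $p+p'$ has period $\gcd(p,p')$. Hence, for primitive $u$, every factor of $u^\infty$ of length at least $2|u|$ has least period $|u|$.

For an interval $P\subseteq\{1,\dots,k\}$, let $p(P)$ be the least period of the factor on $P$, and put $\kappa(P)=\lfloor|P|/p(P)\rfloor$.

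**Lemma B.2.**

1. $|P|^2/p(P)\le4R$.
2. $\sum_P\binom{\kappa(P)}2\le N\le kRL+\sum_P\kappa(P)^2$.
3. *At most $17R^2L$ exchanges have a span containing a given position.*

*Proof.* Write $p=p(P)$. The prefix of length $\lceil|P|/2\rceil$ occurs at least $|P|/(2p)$ times in $P$. This proves part 1.

Choose $b\in[1,p]$ congruent to $|P|$ modulo $p$. For $i,j\ge0$ with $i+j\le\kappa(P)-2$, split $P$ as $AMB$ with $|A|=b+ip$ and $|B|=b+jp$. Passing to $BMA$ moves each block by a multiple of $p$, so this is an exchange. There are $\binom{\kappa(P)}2$ such choices, which gives the lower bound in part 2.

An exchange with $|A|=|B|$ has $A=B$. There are at most $\sum_{\ell\le k} kR/\ell\le kRL$ of these. In any exchange, $AM$ and $BM$ commute, so $AM=u^i$ and $BM=u^j$ with $u$ primitive. If $|A|\ne|B|$, then $i\neq j$, and the span $P$ carries a prefix of $u^\infty$ longer than $\max(i,j)|u|\ge2|u|$. Hence $|u|=p(P)$ and $i,j\le\kappa(P)$. The triple $(P,i,j)$ determines the exchange, which gives the upper bound.

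Finally, at most $\ell$ intervals of length $\ell$ contain a given position, and each has $\kappa\le4R/\ell$. The count in part 3 is therefore at most $kRL+16R^2L\le 17R^2L$. ∎

### B.3 Permutations as sequences of jumps

Regard a permutation $\rho$ as a directed graph with *links* $i\to\rho(i)$. A path *spells* the word formed by the letters of its vertices.

Fix $\sigma\in\mathfrak S(w)$ and start from $\rho=\tau$. At time $t=1,\dots,k$, the positions $\sigma(0),\dots,\sigma(t-1)$ are called *used*; by induction they form a path in $\rho$. Put
$$x=\sigma(t),\qquad y=\rho(\sigma(t-1)),\qquad z=\rho^{-1}(x).$$
If $x=y$, do nothing. Otherwise make a **jump** with *target* $x$: replace the links $\sigma(t-1)\to y$ and $z\to x$ by $\sigma(t-1)\to x$ and $z\to y$. The link $z\to y$ is the *seam* of the jump.

The procedure ends at $\rho=\sigma\tau\sigma^{-1}$. Each jump splits the fixed point $x$ off a cycle of $\rho(\sigma\tau\sigma^{-1})^{-1}$, so there are exactly $m=r(\sigma)$ jumps.

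Call the cycle of $\rho$ containing $0$ the *main cycle*, and call its other cycles *loops*. If $x$ lies on the main cycle, the jump is a **cut**, and it detaches the loop $y\to\cdots\to z\to y$. Otherwise it is a **join**, and it inserts the loop of $x$ into the main cycle.

A loop does not change between its cut and its join, and no loop remains at the end. Thus $m$ is even. This gives (1), where $N_g$ is the number of $\sigma\in\mathfrak S(w)$ with defect $2g$, and $N_0=1$.

Let $t_1<\dots<t_m$ be the jump times, with $t_0=0$ and $t_{m+1}=k+1$. Write $x_s,y_s,z_s$ for the data of jump $s$ and $\rho_s$ for the permutation after it, with $\rho_0=\tau$. The times and targets determine $\sigma$. Define
$$\ell_s=t_{s+1}-t_s,\qquad v_s=w_{t_s}\cdots w_{t_{s+1}-1}.$$
The path of $\rho_s$ starting at $x_s$ spells $v_s$.

A join of a loop of length $c$ is **complete** if $\ell_s\ge c$. The last jump is always a complete join. We will use two observations.

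- **(O1)** For a complete join, the loop read once from $x_s$ occurs in $w$ at position $t_s$.
- **(O2)** For any other jump, the path spelling $v_s$ avoids both new links. It is therefore a path of $\rho_{s-1}$ through distinct positions unused at time $t_s$.

Identify an exchange with the permutation that lists the positions of its span in the order $BMA$.

**Lemma B.3.** *The jumps of $\sigma$ form $g$ consecutive pairs, each a cut followed by a complete join of the same loop, if and only if $\sigma$ is a product of $g$ exchanges with disjoint spans. These exchanges are then unique. In particular, $N_1=N$.*

*Proof.* Say that the procedure is *at rest* at time $t$ if the used positions are $0,\dots,t-1$ and the main cycle continues through $t,\dots,k$ in order.

From rest, a cut detaches an interval starting at $t$, and the walk reads an interval $B$ immediately after it. The entry point of a complete join splits the detached interval as $AM$, with $M$ empty if the entry point is $t$. The walk reads $M$, then $A$, and is at rest again. The letters match exactly when $AMB=BMA$.

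Conversely, an exchange begun from rest produces precisely these two jumps. Induction on $g$ completes the proof. ∎

### B.4 Counting permutations of a given defect

**Proposition B.4.** *For an absolute constant $C_0$ and all $g\ge1$,*
$$N_g\le\frac{N^g}{g!}+C_0^{\,g}\sum_{j=0}^{g-1}\frac{N^j}{j!}\,(RL^2)^{2(g-j)} .$$

*Proof.* We encode every $\sigma\in\mathfrak S(w)$ with $m=2g$ jumps.

**Step 1: Chains.** The loop detached by a cut $s$, read from $y_s$, spells $u^f$ for a unique primitive $u$. Call the cut *rigid* if $f\ge3$ and $v_s$ is not a prefix of $u^\infty$. Call a jump *terminal* if it is a rigid cut or a complete join.

Divide the sequence of jumps into *chains* by breaking it after every terminal jump. A chain $a,\dots,b$ has one of three types.

- **Type I.** Jump $b$ joins a loop detached before jump $a$.
- **Type II.** Jump $b$ is a rigid cut, or it joins a loop with $f\le2$ that was detached within the chain.
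- **Type III.** Jump $b$ joins a loop with $f\ge3$ that was detached within the chain.

In type III, call the cut that detached this loop the *anchor*. A jump that is neither terminal nor an anchor is *ordinary*.

We first record which jumps are terminal, the types of their chains, and the alternative that holds in type II. We also mark each cut whose loop is joined by the terminal jump of its own chain. Seven labels per jump suffice, so there are at most $7^m$ such *patterns*.

**Step 2: Records.** The decoder treats the chains in order. On reaching a chain $a,\dots,b$, it knows $t_{a-1}$ and $\rho_{a-1}$. We supply the following data.

*Ordinary jump $s$.* Record $\ell_s$ and an integer $i_s\geq1$. The latter is the rank of $x_s$ among the starting points of paths in $\rho_{s-1}$ that spell $v_s$ and consist of distinct positions unused at time $t_s$. By (O2), $x_s$ is such a point. This record has *cost* $\ell_si_s$.

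*Terminal jump of type I.* Consider the pairs $(t,x)$ such that $t>t_{a-1}$, the point $x$ lies on a loop of $\rho_{a-1}$, and this loop read from $x$ occurs in $w$ at $t$. By (O1), $(t_b,x_b)$ is such a pair. Record its lexicographic rank $i_b$, at cost $i_b$.

*Terminal jump of type II.* Record $t_b$ and a choice of target, at cost zero. We claim that once $t_b$ and the earlier jumps are known, at most $2L$ targets are possible.

For a join, the pattern identifies the loop, and (O1) leaves at most $f\le2$ entry points.

For a rigid cut, let $Y$ be the infinite word spelled by $\rho_{b-1}$ from $y_b$. It begins with $u^fv_b$. Write $\operatorname{lcp}$ for the length of the longest common prefix. Since $v_b$ is not a prefix of $u^\infty$,
$$\operatorname{lcp}(Y,u^\infty)=f|u|+\operatorname{lcp}(w_{t_b}\cdots w_k,\,u^\infty).$$
Thus $u$ determines the loop length $f|u|$, and hence the target. If $u$ and $u'$ are primitive, $|u|<|u'|$, and both of their cubes are prefixes of $Y$, then Fine–Wilf forces $|u'|>2|u|$. As $|u|\le k/3$, there are at most $\log_2k\le2L$ choices of $u$.

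This proves the claim, so there are at most $2kL$ possible records.

*Anchor and terminal jump of type III.* These two jumps share one *certificate*. Let $s$ be the anchor, let its loop spell $u^f$, and put $p=|u|$ and $c=fp$. The anchor is not terminal, so it is not rigid, and $v_s$ is a prefix of $u^\infty$. By (O1), a rotation of $u^f$ occurs in $w$ at $t_b$. Define an interval $P$ and an integer $i$ as follows.

- If $\ell_s\ge c$, take $P=[t_s,t_s+\ell_s)$ and $i=f$.
- If $\ell_s<c$, take $P=[t_b,t_b+\ell')$ and $i=\lceil\ell_s/p\rceil$, where $\ell'\in(c-p,c]$ is congruent to $\ell_s$ modulo $p$.

In both cases $P$ carries a factor of $u^\infty$ longer than $2p$. Hence $p(P)=p$, $\kappa(P)\ge2$, and $i\le f\le\kappa(P)+1$. Let $i'\le f$ be the rank of $x_b$ among the entry points allowed by (O1).

The certificate consists of the case and the triple $(P,i,i')$. It determines $p$, $c$, $\ell_s$, and one of the times $t_s,t_b$. By Lemma B.2, the number of possible certificates is at most
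$$2\sum_{P:\,\kappa(P)\ge2}(\kappa(P)+1)^2\le18\sum_P\binom{\kappa(P)}2\le18N .$$
The left endpoint of $P$ is a jump time of its chain. The certificates of different chains are therefore distinct and can be put in order from their endpoints. If there are $j$ chains of type III, we record their certificates as a set, in at most $(18N)^j/j!$ ways.

**Step 3: Decoding.** In each chain, the data give one jump time and all differences between consecutive jump times. They therefore give all its times, and the words $v_s$ of its nonterminal jumps.

The targets are then recovered in order. An ordinary target is given by its rank. An anchor's target lies $c$ steps after $y_s$. The terminal target is given by its record or certificate. So the encoding is injective.

**Step 4: The total cost is at most $13mRL$.** Consider first the chains of type I. The rank $i_b$ counts only pairs $(t,x)$ with $t_{a-1}<t\le t_b$, and these time windows are disjoint for different chains. A loop of length $c$ has $c$ entry points, and the word read from each occurs at most $R/c$ times in $w$. Each of the $m/2$ loops thus contributes at most $R$ pairs over all chains. These records cost at most $mR/2$ in total.

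Now consider the paths counted in the rank $i_s$ of an ordinary jump. Every link leaving an unused position is either an unchanged link of $\tau$ or a seam. A path with only unchanged links is an occurrence of $v_s$ in $w$, so there are at most $R/\ell_s$ of them.

For any other path, let $s'<s$ be the latest jump that set one of its links. The path then lies in $\rho_{s'}$ and crosses the seam $z_{s'}\to y_{s'}$. Let $Z_{s'}$ be the left-infinite word spelled by $\rho_{s'}$ ending at $z_{s'}$, and let $Y_{s'}$ be the right-infinite word starting at $y_{s'}$. The path is determined by $s'$ and a splitting of $v_s$ into a nonempty suffix of $Z_{s'}$ followed by a nonempty prefix of $Y_{s'}$. If $\xi(s',s)$ is the number of such splittings, then
$$\ell_si_s\le R+\ell_s\sum_{s'<s}\xi(s',s).\tag{2}$$

Fix $s'$ and $h\in\{1,2,4,\dots\}$, and consider all $s$ with $2h\le\ell_s<4h$. In every splitting, one part has length at least $h$. View the splitting point as a gap of $w$ inside $[t_s,t_{s+1})$. It either ends an occurrence of the length-$h$ suffix of $Z_{s'}$ or begins an occurrence of the length-$h$ prefix of $Y_{s'}$.

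There are at most $2R/h$ such gaps in all of $w$, and the intervals $[t_s,t_{s+1})$ are disjoint. Hence
$$\sum_{s:\,2h\le\ell_s<4h}\ell_s\,\xi(s',s)\le8R .$$
At most $\log_2k$ values of $h$ occur. Summing (2) bounds the cost of all ordinary jumps by $mR(1+8\log_2k)\le12mRL$.

**Step 5: Counting the records.** Put $T=RL$. For a single ordinary jump, the sum of $e^{-\mathrm{cost}/T}$ over all possible records is at most
$$\sum_{\ell\le k}\sum_{i\ge1}e^{-\ell i/T}\le\sum_{\ell\le k}\frac T\ell\le RL^2 .$$
For a terminal jump, the corresponding sum is at most $T$ in type I and at most $2kL$ in type II. All three bounds are at most $2RL^2$.

Fix a pattern with $j$ chains of type III. It requires $m-2j$ records, of total cost at most $13mT$. The number of such lists is therefore at most $e^{13m}(2RL^2)^{m-2j}$. So the number of $\sigma$ with $j$ chains of type III is at most
$$(7e^{13})^m\,\frac{(18N)^j}{j!}\,(2RL^2)^{m-2j}.$$

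We use this bound for $j<g$. If $j=g$, every chain consists of a cut and a complete join of the same loop. Lemma B.3 then bounds the count by $N^g/g!$. ∎

### B.5 Proof of part (a)

Put $x=N/n^2$ and $\varepsilon=(RL^2/n)^2$. If $C_0\varepsilon\le1/2$, summing Proposition B.4 in (1) gives
$$Q_n(w)\le e^x+2C_0\,\varepsilon\,e^{C_0x}.$$

For the lower bound, let $\Delta=17R^2L$. If two spans meet, one contains the left endpoint of the other. By Lemma B.2, at most $2N\Delta$ ordered pairs of exchanges have intersecting spans. Lemma B.3 and a union bound give, for $g\ge2$,
$$g!\,N_g\ge N^g-g(g-1)\Delta N^{g-1}.$$
Therefore
$$Q_n(w)\ge e^x-\frac{\Delta}{n^2}\,xe^x\ge e^x-17\varepsilon e^{2x}.\qquad∎$$

### B.6 Proof of part (b)

We apply part (a) to a longer schedule. Let $h=\lceil\nu\rceil$, let $b$ be a word of $h$ distinct new letters, and let $c$ be one further new letter. Set $w'=bwcbw$, of length $k'=2(h+k)+1$.

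A factor of $w'$ containing $c$ occurs once. A factor that avoids $c$ and contains a letter of $b$ occurs twice and has length at most $h+k$. All other factors are factors of $w$. Thus $R(w')\le\max(k',2R)=O(\nu)$. Also $1+\log k'=O(L)$.

The first letter of a span occurs again inside that span. A span avoiding $c$ therefore lies in a copy of $w$. Lemma B.2(3) now gives $N(w')\le2N+O(\nu^2L)$. For $n\ge C\nu L^2$ with $C$ large, part (a) yields
$$Q_n(w')-1=O(\nu^2L^4/n^2).\tag{3}$$

Let $\mathbf J=\mathbf W_{w_k}\cdots\mathbf W_{w_1}$ and $\mathbf H_0=\mathbf J^*\mathbf J$. Set $\mathbf H_i=\mathbf G_i^*\mathbf H_{i-1}\mathbf G_i$, where $\mathbf G_1,\dots,\mathbf G_h$ are the matrices of $b$ in reverse order. Write $\phi_i=\mathbb E(\operatorname{tr}\mathbf H_i)^2$ and $\psi_i=\mathbb E\operatorname{tr}\mathbf H_i^2$. Wick's formula gives
$$\phi_i=\phi_{i-1}+\psi_{i-1}/n,\qquad\psi_i=\psi_{i-1}+\phi_{i-1}/n .$$
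Averaging over $\mathbf W_c$ gives $n^2Q_n(w')=\phi_h$. Consequently,
$$(\phi_0-n^2)+\frac hn\psi_0\le n^2\bigl(Q_n(w')-1\bigr).$$
Both terms on the left are nonnegative, since $\phi_0\ge n^2Q_n(w)^2\ge n^2$.

By unitary invariance we may take the input uniform on the complex sphere, which gives $\mathbb E\,\mathcal E^2=(\phi_0+\psi_0)/(n(n+1))$. Since $\mathbb E\,\mathcal E\ge1$,
$$V_n(w)\le\mathbb E\,\mathcal E^2-1\le\Bigl(1+\frac nh\Bigr)\bigl(Q_n(w')-1\bigr).$$
Together with (3), this proves part (b). ∎

### B.7 Proof of part (c)

The first inequality follows from (1) and $N_1=N$.

For the third, take the input along a coordinate axis, so that all Wick terms of $\mathbb E\,\mathcal E^2$ are nonnegative. Keeping only the pairings within each layer gives the value for independent layers. In that case $\mathcal E$ is a product of $k$ independent $\mathrm{Gamma}(n)/n$ variables, each with second moment $1+1/n$.

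For the second inequality, we compare $w$ with a periodic word. Let $v$ attain $R$, with length $\ell$ and least period $p$. Put $f=\lfloor\ell/p\rfloor$, and let $u$ be the prefix of $v$ of length $p$.

Occurrences of $v$ start at least $p$ apart. Selecting greedily from the left gives $h\ge\operatorname{occ}(v)/(2f)$ disjoint occurrences. Keep the prefix $u^f$ of each, and let $S$ be the set of kept positions. In increasing order, $S$ spells $u^m$, where
$$m=hf\ge\operatorname{occ}(v)/2,\qquad pm\ge h\ell/2 .\tag{4}$$

Let $\tau'$ have two cycles, which run through $S$ and through its complement in increasing order. It differs from $\tau$ at no more than $2h$ points, so $\operatorname{dist}(\tau,\tau')\le2h$. The triangle inequality gives
$$r(\sigma)\le4h+\operatorname{dist}(\sigma,\tau'^{-1}\sigma\tau').$$

Identify $S$ with $\{1,\dots,m\}\times\{1,\dots,p\}$, where $(i,a)$ is the $a$-th position of the $i$-th copy of $u$. For $\sigma_1,\dots,\sigma_p$ in the symmetric group $\mathfrak S_m$, define $\sigma(i,a)=(\sigma_a(i),a)$, and let $\sigma$ fix all other positions. Then $\sigma\in\mathfrak S(w)$ and
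$$\operatorname{dist}(\sigma,\tau'^{-1}\sigma\tau')=\sum_{a=1}^p\operatorname{dist}(\sigma_a,\sigma_{a+1}),$$
where $\sigma_{p+1}=\gamma^{-1}\sigma_1\gamma$ and $\gamma=(1\,2\,\cdots\,m)$.

On the group algebra of $\mathfrak S_m$, let $K$ have entries $K(\pi,\pi')=n^{-\operatorname{dist}(\pi,\pi')}$, and let $\Gamma$ send $\pi$ to $\gamma^{-1}\pi\gamma$. Lemma B.1 gives
$$Q_n(w)\ge n^{-4h}\operatorname{Tr}(K^p\Gamma).$$

The matrix $K$ is positive semidefinite, being the normalized Gram matrix of the permutation operators on $(\mathbb C^n)^{\otimes m}$. It commutes with left and right translations. It therefore acts as a nonnegative scalar on the block of each irreducible character $\chi$, and $\Gamma$ has trace $|\chi(\gamma)|^2$ on that block. Keeping only the trivial character gives
$$\operatorname{Tr}(K^p\Gamma)\ge\Bigl(\sum_\pi n^{-\operatorname{dist}(\mathrm{id},\pi)}\Bigr)^p=\prod_{i<m}\Bigl(1+\frac in\Bigr)^p\ge\exp\Bigl(\frac{pm(m-1)}{2(n+k)}\Bigr).$$

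By (4), $\ell(m-1)\ge R/2-k$, and hence
$$\log Q_n(w)\ge h\Bigl(\frac{R-2k}{8(n+k)}-4\log n\Bigr).$$
If the bracket is positive, the claim follows from $h\ge1$. Otherwise it follows from $Q_n(w)\ge1$. ∎

## Appendix C. Proofs for the Scaling Regimes

**Proof of Corollary 3.1.** Parts 1 and 2 follow from Theorem 2.1(b) and (a), respectively.

For part 3, suppose first that $k=O(n)$. Since $\max(R,\sqrt N)\ge\nu/2$, the first two bounds in Theorem 2.1(c) give $Q_n\to\infty$. Hence $V_n\ge(Q_n-1)^2\to\infty$. If instead $k/n\to\infty$, the third bound gives $V_n\to\infty$. Every subsequence has a further subsequence of one of these two kinds. ∎

**Proof of Corollary 3.2 and Table 1.** A factor with least period $p$ occurs at most $k/p$ times, so $R\le kE$. Lemma B.2 gives $N\le k^2EL+k^2E^2$, and hence $\nu\le3kE\sqrt L$. Every factor of the Thue–Morse word has exponent at most $2$ [11]. Theorem 2.1(a) and (b) then give the two limits.

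For the cyclic schedule we may take $E=k/d$, and Lemma B.2(1) gives $R\ge k^2/(4d)$.

For the blocked schedule, put $\ell=k/d$. Repeated factors lie within one block, so $R\asymp k+\ell^2$. In an exchange, $A$ and $B$ have the same first letter and the same last letter, so spans also lie within one block. Thus $N=d\binom{\ell+2}4$ and $\nu\asymp k+k^2/d^{3/2}$. ∎

**Proof of Corollary 3.3.** Write $\|\cdot\|$ for the distance to the nearest integer. We use two standard facts, valid for $j\ge1$ [8, 1].

- If $1\le t<q_{j+1}$, then $\|t\alpha\|\ge\|q_j\alpha\|$, with equality only for $t=q_j$.
- Any $q_j+q_{j+1}$ consecutive multiples of $\alpha$ divide the circle into arcs of length at most $\|q_j\alpha\|$.

For $p\ge1$, let $F_p(t)=\lfloor(t+p)\alpha\rfloor-\lfloor t\alpha\rfloor$. Then $F_p(t+1)-F_p(t)=w_{t+p}-w_t$. A factor of length $\ell\geq p$ with period $p$ thus corresponds to $\ell-p+1$ consecutive times on which $F_p$ is constant. The function $F_p$ takes two values, according to which of two half-open arcs contains $t\alpha$ modulo $1$. Both arcs have length at least $\|p\alpha\|$.

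Take the least $j\ge1$ with $p<q_{j+1}$. The two facts show that $\ell\le3q_{j+1}$. If $\beta<\infty$, this gives $\ell=O(p^{\beta+\epsilon})$ for every $\epsilon>0$. All exponents in a prefix of length $k$ are therefore $O(k^{1-1/(\beta+\epsilon)})$. By Corollary 3.2, $\nu\le k^{1/\theta_*+o(1)}$. For $\beta=\infty$, the same bound follows from $\nu\le2k^2$. Corollary 3.1(1) now settles the case $\theta<\theta_*$.

Conversely, the first fact shows that $F_{q_j}$ is constant for $q_j<t<q_{j+1}$. For large $j$, the prefix of length $k_j=2q_{j+1}$ thus contains a factor of length $q_{j+1}-2$ with period $q_j$. By Lemma B.2(1), this prefix has $R\ge k_j^{1/\theta_*-o(1)}$ along a subsequence. For $\theta>\theta_*$, apply Corollary 3.1(3) at $n=\lceil k_j^{1/\theta}\rceil$. ∎

**Proof of Proposition 3.4.** The factor $a^{\lceil\ell/2\rceil}$ gives $R\ge\ell^3/4$, while $k=\ell(\ell+1)$. The lower bound on $Q_n$ follows from Theorem 2.1(c). Since $n^{2g}\ge\ell^{11g/2}$, it remains to prove that $N_g=O_g(\ell^{5g})$.

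Let $r(\sigma)=2g$. Call the gap after $t$ a *break* if $\sigma(t+1)\ne\sigma(t)+1$ modulo $k+1$. The breaks correspond to the points moved by $\tau^{-1}\sigma^{-1}\tau\sigma$, so there are at most $4g$ of them.

All separators $b_i$ are fixed by $\sigma$. Suppose $\sigma$ moves points in exactly $h$ of the runs $a^\ell$. Each such run has a break in it or at an end, so $h\le4g$.

Cut these runs at their breaks, allowing an empty piece at either end and treating empty pieces as fixed. This gives at most $4g+h$ pieces. Each is translated into one of the $h$ runs, and the first piece of every run is fixed.

Form a bipartite multigraph with a source vertex and a target vertex for each of the $h$ runs, and one edge for each piece. The two vertices of a run are adjacent. If the graph has $c$ components, then $\sigma$ is a product of $c$ nontrivial permutations supported on disjoint sets of runs. Because of the separators, their commutators with $\tau$ have disjoint supports and their defects add. Hence $c\le g$.

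There are at most $\ell^h$ choices of the runs and $O_g(1)$ arrangements of the pieces. Given these, the lengths of the pieces determine $\sigma$. The lengths lie in $[0,\ell]$ and sum to $\ell$ at each of the $2h$ vertices. This linear system has rank $2h-c$, so it has at most $(\ell+1)^{4g-h+c}$ solutions. Summing over $h$ and $c\le g$ gives $N_g=O_g(\ell^{5g})$. ∎
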